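\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\def\conv{{\rm conv}}
\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}

\begin{document}

\title{\bf Refining Primitive Zonotopes\\ with Small Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the largest number of vertices of the image of the base polytope of an $n$-element matroid under a $d\times n$ matrix with entries in $\{0,1,\dots,p\}$. For fixed $d\geq2$ and $p^{d/2}\leq n\leq p^d$, we prove that it is $\Theta((np)^{d(d-1)/(d+1)})$. For $d=2$ and rank at most $r\leq n$, we prove that it is $\Theta(\min\{p^2,(rp)^{2/3},nr^{1/3}\})$. The lower bounds come from explicit matroids whose projection refines a primitive zonotope, although they have far fewer elements than the zonotope has generators.
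\end{abstract}

\section{Introduction}
We investigate how the complexity of multicriteria matroid optimization depends jointly on the size of the ground set and the size of the utilities. Fix $d\geq2$. Let $m(d,p,n)$ be the largest number of vertices of the projection of the base polytope of a matroid with at most $n$ elements by a matrix with $d$ rows and entries in $\{0,1,\dots,p\}$. Deza, Manoussakis, and Onn~\cite{DMO} proved that the maximum of $m(d,p,n)$ over $n$ is the number $m(d,p)$ of vertices of the primitive zonotope $H_\infty(d,p)$. Their extremal matroid has $\Theta(p^d)$ elements. For smaller ground sets, Andrews' theorem~\cite{A} gives a better bound, which uses only that the projection is a lattice polytope in $[0,np]^d$. We show that, over a wide range, the matroid structure yields no further improvement:
$$m(d,p,n)=\Theta\left((np)^{\frac{d(d-1)}{d+1}}\right)\quad\mbox{for } p^{\gamma_d}\leq n\leq p^d,$$
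where
$$\gamma_d=\max\left\{\frac{3d}{d+4},\frac{d-1}{2}\right\}\leq\frac d2 .$$
For $d\leq4$, the exponent $\gamma_d$ cannot be lowered. For $d=2$, we find the order of magnitude for all values of $n$, $p$, and the bound on the rank. For $d\geq3$ and $n=o(p^{\gamma_d})$, we give lower and upper bounds which do not match.

Section~\ref{prelim} collects definitions and known bounds. Section~\ref{refine} contains the main construction, a small matroid whose projection refines a primitive zonotope. We count vertices in Section~\ref{vertices} and oracle queries in Section~\ref{opt}.

\medskip
For unrestricted utilities and two criteria, the largest number of vertices for $n$ elements and rank at most $r$ is $\Theta(nr^{1/3})$. The lower bound is due to Eppstein~\cite{Ep} and the upper bound to Dey~\cite{D}. For $d$ criteria, Onn~\cite{On} gave the upper bound $O(n^{2(d-1)})$, and a direct sum of $d-1$ copies of Eppstein's example has $\Omega(n^{4(d-1)/3})$ vertices. We refer to~\cite{HR,NRTW} for the parametric point of view and further references.

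Bounded utilities were considered by Melamed and Onn~\cite{MO}, who obtained a bound independent of $n$; its exact value was then found in~\cite{DMO}. The construction of~\cite{DMO} spends two elements on each generator of a zonotope, so with $n$ elements it produces only $O(n^{d-1})$ vertices. To reach Andrews' bound with fewer elements, each element must serve many generators while the utilities stay small. We are not aware of an earlier construction that does so. For instance, we obtain $\Omega(n^{4/3})$ vertices in the plane with utilities at most $n$, which is impossible with utilities $o(n)$.

\section{Matroid projections}\label{prelim}
\subsection{Definitions}
Throughout, $d\geq2$ is fixed, all implied constants depend only on $d$, and $n,p,q,r$ are positive integers. We write $cv$ for the scalar product. As in~\cite{DMO}, a matroid is identified with the set $S\subset\{0,1\}^n$ of the indicator vectors of its bases. See~\cite{Ox} for transversal matroids, direct sums, and truncations.

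An {\em instance} is a matroid $S$ together with an integer $d\times n$ matrix $W$, and its {\em projection} is $\conv(WS)$. The instance is {\em $p$-bounded} if the entries of $W$ lie in $\{0,1,\dots,p\}$. Let $\Gamma_q$ be the set of nonzero $v\in\ZZ^d$ with $\|v\|_\infty\leq q$. The {\em primitive zonotope} $H_\infty(d,q)$ is the Minkowski sum of the segments $[0,v]$ over the $\Theta(q^d)$ primitive vectors $v\in\Gamma_q$ whose first nonzero coordinate is positive.

A vector $c\in\RR^d$ is {\em critical} for a polytope $P$ if $cy$ has more than one maximizer $y\in P$. The {\em normal cone} of a vertex is the open convex cone of vectors maximized at that vertex only. The normal cones are thus the connected components of the set of noncritical vectors. A polytope $P$ {\em refines} $P'$ if each normal cone of $P$ lies in a normal cone of $P'$; equivalently, if every vector critical for $P'$ is critical for $P$.

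We mostly work in the window
$$C=\{c\in\RR^d\,:\,c_2=1,\ |c_s|<2\mbox{ for all }s\neq2\}.$$
A polytope {\em covers} a nonzero vector $v$ if every $c\in C$ with $cv=0$ is critical for it. An instance covers $v$ if its projection does.

\subsection{Basic properties}
The following facts are standard.

\begin{property}\label{basic}$\:$
\begin{itemize}
\item[$(i)$] Adding a vector to all columns of $W$ translates the projection. Hence an instance with entries in $[-p,p]$ can be made $2p$-bounded.
\item[$(ii)$] The projection of a direct sum of instances is the Minkowski sum of their projections. A direct sum of transversal matroids is transversal.
\item[$(iii)$] A vector is critical for a Minkowski sum if and only if it is critical for some summand. In particular, $c$ is critical for $H_\infty(d,q)$ if and only if $cv=0$ for some $v\in\Gamma_q$.
\item[$(iv)$] If $P$ refines $P'$, then $P$ has at least as many vertices, and at least as many faces, as $P'$.
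\end{itemize}
\end{property}

\noindent
We also use four published results.

\begin{property}\label{known}$\:$
\begin{itemize}
\item[$(i)$] {\rm \cite{DMO,MO}} The zonotope $H_\infty(d,p)$ refines the projection of every $p$-bounded instance. Such a projection therefore has $O(p^{d(d-1)})$ faces.
\item[$(ii)$] {\rm \cite{A,BL}} A lattice polytope in $[0,k]^d$, $k\geq1$, has $O(k^{d(d-1)/(d+1)})$ faces.
\item[$(iii)$] {\rm \cite{D}} If $S$ has $n$ elements and rank at most $r$, and $W$ is a real $2\times n$ matrix, then $\conv(WS)$ has $O(nr^{1/3})$ vertices.
\item[$(iv)$] {\rm \cite[Theorem 3]{BHPT}} The integer vectors of Euclidean norm at most $q$ span $\Theta(q^{d(d-1)})$ linear hyperplanes.
\end{itemize}
\end{property}

\noindent
Item $(ii)$ is due to Andrews for vertices and to B\'ar\'any and Larman for all faces. They assume full dimension, which can be arranged by adding the unit cube.

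For a finite set $\Gamma$ of nonzero vectors, let $Y(\Gamma)$ be the set of $c\in C$ that are orthogonal to $d-1$ linearly independent vectors of $\Gamma$.

\begin{lemma}\label{count}
A polytope covering all vectors of $\Gamma$ has at least $|Y(\Gamma)|$ vertices. Moreover, $|Y(\Gamma_q)|=\Omega(q^{d(d-1)})$, and hence $m(d,q)=\Theta(q^{d(d-1)})$.
\end{lemma}

\begin{proof}
The equations $cv=0$, $v\in\Gamma$, define a hyperplane arrangement in the affine space $\{c_2=1\}$. Fix a generic linear form. Each $c\in Y(\Gamma)$ is the only common point of some $d-1$ of the hyperplanes, and it is the unique minimizer of the form on one of the closed orthants they bound. Choose a cell inside this orthant whose closure contains $c$. The chosen cells are distinct, and they all meet the relatively open set $C$.

Pick a noncritical vector of $C$ in each chosen cell. The segment between two of these vectors stays in $C$ and crosses a hyperplane, so it contains a critical vector. The picked vectors therefore lie in distinct normal cones.

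By symmetry, at least a fraction $1/d$ of the hyperplanes in Property~\ref{known} item $(iv)$ have a normal vector in $C$. This gives the bound on $|Y(\Gamma_q)|$. Finally, $H_\infty(d,q)$ covers all vectors of $\Gamma_q$.
\end{proof}

\section{Small ground sets}\label{refine}
Eppstein~\cite{Ep} derived his lower bound from convex polygons in a line arrangement, each line being used by many polygons. Lemma~\ref{share} is a version of his idea for point sets. We apply it to a family of parabolas in a grid of size $O(t)\times O(t^2)$, a type of configuration familiar from incidence geometry, see Elekes~\cite{El}. The new step is to embed this configuration in $\ZZ^d$ so that all short integer vectors appear as edge directions.

\subsection{Sharing elements between summands}

\begin{lemma}\label{share}
Let $X$ be a finite set of sites, each with a position in $\ZZ^d$ and a nonnegative integer capacity $\mu(x)$. Let $T_1,\dots,T_r$ be nonempty subsets of $X$. Assume that, for every $c\in C$, each site $x$ is a maximizer of $c$ in at most $\mu(x)$ of the sets $T_\tau$. Then there is a transversal instance with $\sum_x\mu(x)$ elements, whose columns are positions of sites, with the following property. If $c\in C$ is maximized over some $T_\tau$ at two distinct positions, then $c$ is critical for the projection.
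\end{lemma}

\begin{proof}
The ground set has $\mu(x)$ copies of each site $x$, and the column of a copy is the position of $x$. A set is independent if its elements can be assigned to distinct indices $\tau$, where a copy of $x$ may be assigned to $\tau$ when $x\in T_\tau$.

Let $c\in C$, and choose any maximizer $x_\tau$ of $c$ in each $T_\tau$. By assumption, these sites can be represented by distinct copies. So the rank is $r$, and every basis consists of one representative of each $T_\tau$. The sum of the positions of the $x_\tau$ thus maximizes $c$ over the projection. Replacing one $x_\tau$ by a maximizer with a different position gives a second maximizer.
\end{proof}

\subsection{Blocks covering all short vectors}

\begin{proposition}\label{blocks}
Let $t$ and $\ell$ be positive integers such that $t$ divides $\ell$ and $t^4\leq\ell^d$. There is a family of $O(\ell^d/t^4)$ transversal instances, called blocks, such that each block has $O(t^3)$ elements and is $O(\ell t)$-bounded, and each vector of $\Gamma_\ell$ is covered by some block.
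\end{proposition}

\noindent
The useful edges of a block are indexed by four integers $h,i,j,k$ of size $O(t)$. We place the sites near a curved surface so that these integers control the first four coordinates of the edge, up to an error of order $\ell/t$. The curvature also leaves enough room to correct that error by moving the sites.

\begin{proof}
Set $w=\ell/t$, $K=300d$, and $L=44K$. Let
$$I=\{-10t,\dots,10t\},\qquad E=\{-2w,\dots,2w\}^d .$$
For $0\leq k<t$, let $\theta_k=(t+k)/(3t)$, so that $1/3\leq\theta_k<2/3$.

\medskip\noindent
{\em Step 1: sites and chains.}
A block is specified by integers $g_5,\dots,g_d\in I$, absent if $d\leq4$, and a function $\varepsilon:I^2\to E$. Let
$$\psi(\xi,u)=\left(3t\xi,\ u,\ \xi^2,\ \frac{\xi u}{2Lt},\ g_5\xi,\dots,g_d\xi\right),$$
keeping only the first $d$ coordinates if $d<4$. The sites are pairs $(\xi,u)$ of two kinds. We call $\xi$ the abscissa, and take floors coordinatewise.
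\begin{itemize}
\item A {\em grid site} is an integer pair with $|\xi|\leq11t$ and $|u|\leq41Lt^2$. Its position is $\lfloor w\psi(\xi,u)\rfloor$.
\item An {\em extra site} is a pair $(\xi,u)=(i+\theta_k,\,L(2tj+k))$ with $i,j\in I$ and $0\leq k<t$. Its position is $\lfloor w\psi(\xi,u)\rfloor+\varepsilon(i,j)$.
\end{itemize}
There are $O(t^3)$ sites, and their positions have coordinates $O(wt^2)=O(\ell t)$.

For integers $a,b$ with $|a|\leq22Kt$ and $|b|\leq30Lt^2$, let $u_{a,b}(\xi)=b+a\xi-K\xi^2$. For $|\xi|\leq11t$,
\begin{equation}\label{slope}
|u_{a,b}'(\xi)|\leq Lt\qquad\mbox{and}\qquad|u_{a,b}(\xi)|\leq41Lt^2 .
\end{equation}
The {\em chain} $T_{a,b}$ consists of the grid sites with $u=u_{a,b}(\xi)$ and the extra sites with $|u-u_{a,b}(\xi)|\leq1$. There are $O(t^3)$ chains.

A chain has exactly one site at each integer abscissa in $[-11t,11t]$. It has at most one site with abscissa strictly between $i$ and $i+1$. Indeed, suppose it has two, with indices $(j,k)\neq(j',k')$, and let $D=|2t(j-j')+k-k'|$. Then $D\geq\max\{1,|k-k'|\}$, and (\ref{slope}) gives
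$$LD\leq2+Lt\,\frac{|k-k'|}{3t}\leq2D+\frac{LD}{3},$$
which contradicts $L>3$. Hence consecutive abscissas in a chain differ by at least $1/3$ and at most $1$.

\medskip\noindent
{\em Step 2: concavity.}
Fix $c\in C$ and a chain $T_{a,b}$. Put $c_s=0$ for $s>d$, and let $\phi(\xi)=c\,\psi(\xi,u_{a,b}(\xi))$. With $\alpha(\xi)=1+c_4\xi/(2Lt)$, we have
\begin{align}
\phi'(\xi)&=\alpha(\xi)(a-2K\xi)+3tc_1+2c_3\xi+\frac{c_4u_{a,b}(\xi)}{2Lt}+\sum_{s\geq5}c_sg_s,\label{first}\\
\phi''(\xi)&=-2K\alpha(\xi)+2c_3+\frac{c_4u_{a,b}'(\xi)}{Lt}.\nonumber
\end{align}
For $|\xi|\leq11t$ we have $|\alpha(\xi)-1|\leq1/(4K)$. By (\ref{slope}), $|\phi''(\xi)+2K|\leq7$, and so
\begin{equation}\label{second}
-3K\leq\phi''(\xi)\leq-K .
\end{equation}

Let $x$ be the position of a site $(\xi,u)$ of the chain. Each coordinate of $x/w-\psi(\xi,u_{a,b}(\xi))$ has absolute value at most $4$: rounding contributes at most $1$, the function $\varepsilon$ at most $2$, and the difference $u-u_{a,b}(\xi)$ at most $1$. Thus,
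\begin{equation}\label{error}
|cx/w-\phi(\xi)|\leq8d .
\end{equation}

Let $\xi_0<\xi_1<\xi_2$ be consecutive abscissas of the chain. By (\ref{second}), $\phi(\xi_1)$ exceeds the value interpolated linearly from $\xi_0$ and $\xi_2$ by at least
$$\frac K2(\xi_1-\xi_0)(\xi_2-\xi_1)\geq\frac K{18}>16d .$$
By (\ref{error}), the piecewise linear function through the points $(\xi,cx)$ is therefore concave. Consequently, {\em if $c$ takes the same value at two consecutive sites of a chain, then both maximize $c$ over the chain.}

\medskip\noindent
{\em Step 3: capacities.}
Fix $c\in C$ and a site $(\xi,u)$ with $|\xi|<11t$. Suppose that this site belongs to $T_{a,b}$ and maximizes $c$ over it. The next site of the chain has abscissa $\xi+\delta$ with $1/3\leq\delta\leq1$. By (\ref{second}) and (\ref{error}),
$$16d\geq\phi(\xi+\delta)-\phi(\xi)\geq\delta\phi'(\xi)-\frac{3K}{2}\delta^2 .$$
So $\phi'(\xi)\leq48d+3K/2\leq2K$. The previous site similarly gives $\phi'(\xi)\geq-2K$.

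Replacing $u_{a,b}(\xi)$ by $u$ changes the right-hand side of (\ref{first}) by at most $1$. Hence $|\alpha(\xi)a+\beta|\leq2K+1$ for some $\beta$ which does not depend on $a$ and $b$. As $\alpha(\xi)\geq1/2$, there are at most $8K+5$ possible values of $a$. For each of them, $|u-u_{a,b}(\xi)|\leq1$ leaves at most three values of $b$.

We give capacity $3(8K+5)$ to each site with $|\xi|<11t$. To a site with $|\xi|=11t$, we give as capacity the number of chains containing it. Each chain has two such sites, so the total capacity is $O(t^3)$. Lemma~\ref{share} now defines the block, which is $O(\ell t)$-bounded after a translation. By Step 2, the block covers every nonzero difference between the positions of two consecutive sites of a chain.

\medskip\noindent
{\em Step 4: the family.}
We use all choices of $g_5,\dots,g_d$, and the following functions $\varepsilon$:
\begin{itemize}
\item if $d\geq4$, the $|E|$ constant functions;
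\item if $d=3$, $\lceil|E|/|I|\rceil$ functions of $j$ alone, whose images together are all of $E$;
\item if $d=2$, $\lceil|E|/|I|^2\rceil$ functions whose images together are all of $E$.
\end{itemize}
We also include the blocks obtained by permuting the rows other than the second. In all cases, the number of blocks is $O(1+w^dt^{d-4})$. This is $O(\ell^d/t^4)$ because $t^4\leq\ell^d$.

\medskip\noindent
{\em Step 5: covering a given vector.}
Let $v\in\Gamma_\ell$. We may assume that $v$ is orthogonal to some vector of $C$, as otherwise every block covers it. Then $|v_2|\leq2\sum_{s\neq2}|v_s|$. After permuting the coordinates other than the second and possibly negating $v$, we have $v_1=\max_{s\neq2}|v_s|>0$. Covering depends only on the direction of $v$, so we may multiply $v$ by $\lceil\ell/v_1\rceil$. The vector $\bar v=v/w$ then satisfies
$$t\leq\bar v_1<2t,\qquad|\bar v_2|\leq4dt,\qquad|\bar v_s|\leq2t\ \mbox{ for }s\geq3 .$$

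Set $k=\lfloor\bar v_1\rfloor-t$, $\theta=\theta_k$, and $h=\lfloor\bar v_2\rfloor$. Then $0\leq k<t$ and $|h|\leq4dt$. For $i,j\in I$ and $u=L(2tj+k)$, the vector $\Delta=\psi(i+\theta,u)-\psi(i,u-h)$ equals
$$\Delta=\left(t+k,\ h,\ 2i\theta+\theta^2,\ \theta j+\frac{\theta k}{2t}+\frac{ih}{2Lt},\ g_5\theta,\dots,g_d\theta\right).$$
Choose successively
\begin{itemize}
\item if $d\geq3$, an integer $i$ nearest to $(\bar v_3-\theta^2)/(2\theta)$;
\item if $d\geq4$, an integer $j$ nearest to $(\bar v_4-ih/(2Lt))/\theta-k/(2t)$;
\item for $s\geq5$, an integer $g_s$ nearest to $\bar v_s/\theta$.
\end{itemize}
These integers lie in $I$: we have $|i|\leq3t+1$ and $|g_s|\leq6t$, and $|j|\leq9t+1$ because $|ih|/(2Lt)\leq t$. The index $j$ is still free if $d=3$, and both $i$ and $j$ are free if $d=2$. In all cases $\|\bar v-\Delta\|_\infty\leq1$. So the integer vector
$$y=v-\lfloor w\psi(i+\theta,u)\rfloor+\lfloor w\psi(i,u-h)\rfloor$$
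satisfies $\|y\|_\infty\leq w+1$ and belongs to $E$.

The vector $y$ does not depend on the free indices. Indeed, $y_1=v_1-w(t+k)$, $y_2=v_2-wh$, and $y_3$ does not involve $j$. By Step 4, we can thus choose $\varepsilon$ and the free indices so that $\varepsilon(i,j)=y$. In the resulting block, the position of the extra site $(i+\theta,u)$ minus the position of the grid site $(i,u-h)$ is exactly $v$.

It remains to find a chain through these two sites. Let $a$ be an integer nearest to $h/\theta+K(2i+\theta)$, and let $b=u-h-ai+Ki^2$. Then
\begin{align*}
|a|&\leq12dt+21Kt+1\leq22Kt,\\
|b|&\leq21Lt^2+4dt+320Kt^2\leq30Lt^2 .
\end{align*}
Moreover, $u_{a,b}(i)=u-h$ and
$$|u_{a,b}(i+\theta)-u|=|\theta(a-K(2i+\theta))-h|\leq1 .$$
Both sites belong to $T_{a,b}$, and they are consecutive by Step 1. By Step 3, the block covers $v$.
\end{proof}

\subsection{$H_\infty(d,q)$ refined by a small matroid}
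The matroid of~\cite{DMO} corresponds to $t=1$ in the next statement. Larger values of $t$ trade elements for larger utilities.

\begin{theorem}\label{tradeoff}$\:$
\begin{itemize}
\item[$(i)$] For every integer $t$ with $1\leq t\leq\min\{q,q^{d/4}\}$, there is an $O(qt)$-bounded transversal instance with $O(q^d/t)$ elements whose projection refines $H_\infty(d,q)$.
\item[$(ii)$] If the projection of a $p$-bounded instance with $n$ elements refines $H_\infty(d,q)$, then $p=\Omega(q)$, $np=\Omega(q^{d+1})$, and $n=\Omega(q^{3d/4})$.
\end{itemize}
Thus, up to constant factors, the trade-off in $(i)$ is optimal, and for $d\leq4$ so is the range of $t$.
\end{theorem}

\begin{proof}
$(i)$ Apply Proposition~\ref{blocks} with $\ell=t\lceil q/t\rceil\in[q,2q]$. Take the direct sum of the images of all blocks under all signed permutations of the coordinates, translated to have nonnegative entries. Let $c\neq0$ be orthogonal to some $v\in\Gamma_q$. For a suitable signed permutation $\sigma$, the vector $\sigma c/\|c\|_\infty$ lies in $C$. Some block covers $\sigma v$, so $c$ is critical for the image of its projection under $\sigma^{-1}$. The claim follows from Property~\ref{basic}.

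$(ii)$ By Lemma~\ref{count}, the projection $P$ has $\Omega(q^{d(d-1)})$ vertices. As $P\subset[0,np]^d$, Property~\ref{known} items $(i)$ and $(ii)$ give the first two bounds.

Choose a linear map $\pi:\RR^d\to\RR^2$ which is injective on the vertices of $P$ and keeps the generators of $H=H_\infty(d,q)$ pairwise linearly independent. If $c$ is critical for $\pi H$, then $\pi^Tc$ is critical for $H$, hence for $P$, and so $c$ is critical for $\pi P$. Thus $\pi P$ refines a polygon with $\Omega(q^d)$ vertices. Property~\ref{known} item $(iii)$ gives $q^d=O(n^{4/3})$.
\end{proof}

\section{Many vertices}\label{vertices}
By Property~\ref{known} items $(i)$ and $(ii)$,
\begin{equation}\label{upper}
m(d,p,n)=O\left(\min\{p^d,(np)^{d/(d+1)}\}^{d-1}\right).
\end{equation}
We now show that this bound is attained for $n\geq p^{\gamma_d}$, and then settle the case of two criteria.

\subsection{Any fixed number of criteria}

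\begin{theorem}\label{main}
For all $n$ and $p$, we have $m(d,p,n)=\Omega(N^{d-1})$, where
$$N=\min\{p^d,\ (np)^{d/(d+1)},\ np^{1/2},\ n^{4/3}\}.$$
The term $np^{1/2}$ can be omitted if $d\leq4$. If $n\geq p^{\gamma_d}$, then
$$m(d,p,n)=\Theta\left(\min\{p^d,(np)^{d/(d+1)}\}^{d-1}\right).$$
\end{theorem}

\begin{proof}
Set $t=\max\{1,\lfloor N/n\rfloor\}$ and $\ell=t\lceil p/t^2\rceil$. Then $t^3\leq n$, $t^2\leq p$, and $N\leq2nt$. In particular, $p\leq\ell t\leq2p$. We also have $\ell^d\geq N$ and $\ell^d\geq t^4$. This is clear if $t=1$, since then $\ell=p$. Otherwise $nt\leq N$, and
$$\ell^d\geq(np/N)^d\geq N\geq nt\geq t^4 .$$

Take the blocks of Proposition~\ref{blocks}, which are $O(p)$-bounded, and split them as evenly as possible into $G=\lceil\ell^d/N\rceil$ groups. Each group has $O(1+N/t^4)$ blocks, and hence $O(t^3+N/t)=O(n)$ elements.

For each $c\in Y(\Gamma_\ell)$, choose $d-1$ linearly independent vectors of $\Gamma_\ell$ orthogonal to $c$. For each of these vectors, record a group containing a block that covers it. By Lemma~\ref{count}, some sequence of $d-1$ groups is recorded for at least $|Y(\Gamma_\ell)|/G^{d-1}=\Omega(N^{d-1})$ points $c$. By the same lemma, the direct sum of the blocks in these groups has a projection with $\Omega(N^{d-1})$ vertices.

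So $m(d,Ap,An)=\Omega(N^{d-1})$ for an integer $A$ depending only on $d$. If $n,p\geq A$, we apply this to $\lfloor p/A\rfloor$ and $\lfloor n/A\rfloor$, which changes $N$ by a bounded factor. Otherwise $N=O(1)$ and there is nothing to prove.

Finally, $(np)^{d/(d+1)}\leq np^{1/2}$ is equivalent to $n\geq p^{(d-1)/2}$, and $(np)^{d/(d+1)}\leq n^{4/3}$ is equivalent to $n\geq p^{3d/(d+4)}$. So the lower bound matches (\ref{upper}) when $n\geq p^{\gamma_d}$. For $d\leq4$, the term $np^{1/2}$ is at least $(np)^{d/(d+1)}$ when $n\geq p^{3/2}$, and at least $n^{4/3}$ otherwise.
\end{proof}

\begin{example}
{\rm Let $d=3$ and $n=p^2$. The bound of~\cite{DMO} is $m(3,p)=\Theta(p^6)$, while a zonotope with $n$ generators has $O(p^4)$ vertices. Theorem~\ref{main} gives $m(3,p,p^2)=\Theta(p^{9/2})$. The exponents for small $d$ are listed in Table~\ref{tab}.}
\end{example}

\begin{table}[htb]
\begin{center}
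\begin{tabular}{c||c|c|c|c|c}
$d$ & 2 & 3 & 4 & 5 & 6\\
\hline
$\gamma_d$ & $1$ & $9/7$ & $3/2$ & $2$ & $5/2$\\
\hline
order of $m(d,p,n)$ & $(np)^{2/3}$ & $(np)^{3/2}$ & $(np)^{12/5}$ & $(np)^{10/3}$ & $(np)^{30/7}$
\end{tabular}
\caption{Order of $m(d,p,n)$ for $p^{\gamma_d}\leq n\leq p^d$}\label{tab}
\end{center}
\end{table}

\noindent
The next bound combines Dey's theorem with a surface area count in the spirit of Andrews~\cite{A}.

\begin{proposition}\label{threshold}
For all $n$ and $p$,
$$m(d,p,n)=O\left((np)^{\frac{d(d-1)}{d+1}}\left(\frac{n^{d+4}}{p^{3d}}\right)^{\eta}\right),\qquad\eta=\frac{d-1}{3(d+1)(d^2-d-1)} .$$
In particular, {\rm(\ref{upper})} is not tight for $n=o(p^{3d/(d+4)})$, and $\gamma_d$ is best possible for $d\leq4$.
\end{proposition}

\begin{proof}
For $d=2$ the bound reads $O(n^{4/3})$, which is Property~\ref{known} item $(iii)$. Let $d\geq3$. A direct sum with $d$ pairs of parallel elements adds the unit cube to the projection. This gives a full dimensional lattice polytope $P\subset[0,k]^d$, $k=np+1$, and it suffices to bound its number $F$ of vertices.

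A facet with $j$ vertices and primitive outer normal $\nu$ can be triangulated into at least $j/d$ lattice simplices. Each has $(d-1)$-volume at least $\|\nu\|_2/(d-1)!$. The surface area of $P$ is at most $2dk^{d-1}$, so the sum of $j\|\nu\|_2$ over all facets is $O(k^{d-1})$. Hence, for some $R=O(k^{d-1}/F)$, at least $F/2$ vertices lie only on facets with $\|\nu\|_2\leq R$.

The closure of the normal cone of such a vertex contains $d$ linearly independent integer vectors of norm at most $R$. So the cone meets $[-1,1]^d$ in volume at least $R^{-d}/d!$, and it meets some facet of this cube in $(d-1)$-volume $\Omega(R^{-d})$. By the Loomis--Whitney inequality~\cite{LW}, the latter intersection has a projection of $(d-2)$-volume $\Omega(R^{-d(d-2)/(d-1)})$ along some coordinate direction of that facet.

Choose uniformly a facet of the cube, a coordinate direction in it, and a segment crossing the facet in that direction. The expected number of normal cones met by the segment is $\Omega(FR^{-d(d-2)/(d-1)})$. On the other hand, the vertices whose normal cones meet a segment $[c,c']$ give distinct vertices of the image of $P$ under $y\mapsto(cy,c'y)$. By Property~\ref{known} item $(iii)$, there are $O(n^{4/3})$ of them. Substituting the bound on $R$ gives
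$$F^{(d^2-d-1)/(d-1)}=O(n^{4/3}k^{d(d-2)}),$$
which rearranges to the stated bound.
\end{proof}

\subsection{Two criteria and bounded rank}
Let $m(2,p,n,r)$ be the largest number of vertices of the projection of a $p$-bounded bicriteria instance with at most $n$ elements and rank at most $r$. To handle small ranks, we place a copy of one instance at each vertex of a primitive polygon.

\begin{lemma}\label{copies}
Let $(S,W)$ be a $p$-bounded bicriteria instance with $n$ elements and rank $r\geq1$, whose projection has $F$ vertices. For every $q$, there is an $O(q^3p)$-bounded bicriteria instance with $O(q^2n)$ elements and rank $r$, whose projection has $\Omega(q^2F)$ vertices.
\end{lemma}

\begin{proof}
After reflections, at least $F/4$ normal cones meet the open negative quadrant. Multiply $W$ by $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and translate. The entries now lie in $[0,p']$ with $p'=3p$, and at least $F/4$ normal cones meet
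$$Q=\{-(\alpha,\beta)\,:\,0<\alpha<2\beta,\ 0<\beta<2\alpha\}.$$

The polygon $H=H_\infty(2,q)$ has $\Theta(q^2)$ vertices, with coordinates $O(q^3)$. For each vertex $z$, with neighbors $z+e_z$ and $z+e'_z$, take a copy of $S$ in which each column $y$ of $W$ is replaced by $5p'z+y_1e_z+y_2e'_z$. Truncate the direct sum of these copies to rank $r$.

Fix $z$, and let $c$ satisfy $(ce_z,ce'_z)=-(\alpha,\beta)\in Q$. Put $\lambda=\min\{\alpha,\beta\}$. As $\alpha+\beta<3\lambda$, the value of $c$ at each column of copy $z$ exceeds $5p'cz-3p'\lambda$.

The vector $c$ is maximized over $H$ at $z$, and the second best vertex is a neighbor of $z$. So $cz'\leq cz-\lambda$ for every vertex $z'\neq z$. A column of copy $z'$ can be written as $3p'z'+2p'z''$, where $z''=z'+(y_1e_{z'}+y_2e'_{z'})/(2p')$ lies in $H$ by convexity. Its value is therefore at most $5p'cz-3p'\lambda$.

Thus every element of copy $z$ is strictly better than every other element. Since that copy has rank $r$, all optimal bases are bases of copy $z$. On such a basis $x$, the objective equals $5p'r\,cz-(\alpha,\beta)Wx$. As $e_z$ and $e'_z$ are linearly independent, varying $c$ yields at least $F/4$ vertices of the new projection. The vertices obtained for different $z$ are distinct, because the bases of the other copies are not optimal for $c$.
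\end{proof}

\begin{theorem}\label{plane}
For all $p$ and all $r\leq n$,
$$m(2,p,n,r)=\Theta\left(\min\{p^2,\ (rp)^{2/3},\ nr^{1/3}\}\right).$$
\end{theorem}

\begin{proof}
The projection lies in $[0,rp]^2$, so the upper bound follows from Property~\ref{known}. An instance with at most $r$ elements has rank at most $r$, so Theorem~\ref{main} gives
\begin{equation}\label{square}
m(2,p,n,r)\geq m(2,p,r)=\Omega(\min\{p^2,(rp)^{2/3},r^{4/3}\}).
\end{equation}

For $n,p\geq r$, apply Lemma~\ref{copies} to an instance of positive rank attaining $m(2,r,r)=\Omega(r^{4/3})$, with $q=\lfloor\min\{(n/r)^{1/2},(p/r)^{1/3}\}\rfloor$. For an absolute integer constant $A$, we obtain
\begin{equation}\label{wide}
m(2,Ap,An,r)=\Omega(q^2r^{4/3})=\Omega(\min\{nr^{1/3},(rp)^{2/3}\}).
\end{equation}

If $\min\{n,p\}\geq Ar$, the theorem follows from (\ref{wide}) applied to $\lfloor p/A\rfloor$ and $\lfloor n/A\rfloor$. Otherwise $\min\{nr^{1/3},(rp)^{2/3}\}=O(r^{4/3})$, and it follows from (\ref{square}).
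\end{proof}

\section{Multicriteria matroid optimization}\label{opt}
The problem considered in~\cite{DMO} is to maximize $f(Wx)$ over $x\in S$, where $f:\RR^d\to\RR$ is convex and is given by an oracle comparing its values at two points of $\ZZ^d$. It is solved there with $m(d,p)$ linear counterparts, that is, runs of the greedy algorithm. Theorems~\ref{main} and~\ref{plane} determine how far the number of comparisons can be reduced when $n$ is taken into account.

\begin{theorem}\label{queries}
Let $n\geq2$, and assume that $d=2$ or $n\geq p^{\gamma_d}$. The problem can be solved on every $p$-bounded instance with at most $n$ elements using $O(m(d,p,n))$ linear counterparts and comparisons. Every deterministic algorithm needs $\Omega(m(d,p,n))$ comparisons in the worst case, even if it knows $S$ and $W$.
\end{theorem}

\begin{proof}
For the upper bound, we use the standard adaptive computation of $P=\conv(WS)$, see~\cite{ES,H}. The greedy algorithm returns a vertex of $P$ if ties are broken lexicographically by the rows of $W$. With $O(1)$ runs we find vertices spanning the affine hull of $P$. We then repeatedly optimize the outer normal of a facet of the convex hull of the known vertices, skipping inequalities already known to be valid for $P$. Each run finds a new vertex or a new facet of $P$. Under our assumptions, $P$ has $O(m(d,p,n))$ faces: this is clear for $d=2$, and otherwise follows from Property~\ref{known} and Theorem~\ref{main}. One comparison per vertex then gives the optimum.

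For the lower bound, let $P$ have $F=m(d,p,n)\geq2$ vertices. For each vertex $z$, choose $c_z$ in its normal cone, long enough that
$$\rho_z(y)=\|y-z\|_2^2+c_z(y-z)$$
is negative on $WS\setminus\{z\}$. Consider the convex functions
$$f_*=\max_z\rho_z\qquad\mbox{and}\qquad f_z(y)=\max\{f_*(y),\ c_z(y-z)+1/2\}.$$
We have $f_*\leq0$ on $WS$ and $f_z(z)=1/2$. Moreover, $f_z=f_*$ on $\ZZ^d\setminus\{z\}$, because $\|y-z\|_2^2\geq1$ there. So $z$ is the unique maximizer of $f_z$ over $WS$.

If an algorithm makes fewer than $(F-1)/2$ comparisons on $f_*$, then two vertices $z$ and $z'$ appear in no query. It returns the same basis for $f_z$ and $f_{z'}$, and is wrong for one of them.
\end{proof}

\noindent
The order of $m(d,p,n)$ remains open for $d\geq3$ and $n=o(p^{\gamma_d})$. The term $np^{1/2}$ in Theorem~\ref{main} comes from the condition $w\geq1$, which lets us round positions to integer points. We do not know whether $\gamma_d$ can be lowered for $d\geq5$.

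\end{document}
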